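# Sharp Roughness Threshold for the Midpoint-Information Identity for Entropy Production

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cho and Jeong showed that, for smooth overdamped Langevin dynamics, the entropy production rate is fixed by the mean flow and by the mutual information between a short displacement and its temporal midpoint. We determine how far this identity extends among periodic steady states with constant diffusion whose log-density and current velocity are Hölder continuous, with any exponent. At finite lag the information contains an additional nonnegative term that depends only on the stationary density. The identity holds if and only if the mean-square gradient of the log-density per octave of wavenumber tends to zero. In equilibrium, the threshold is therefore a $1/f$ force spectrum. At the threshold, an equilibrium system can display any prescribed apparent entropy production, and beyond it the information rate is unbounded. Analytic equilibrium landscapes reproduce the false rate over arbitrarily many decades of lag.

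---

Entropy production (EP) is usually defined by comparing a process with its time reverse [1]. Cho and Jeong [2] recently expressed it through the mutual information (MI) of two variables from one forward trajectory, a short displacement and the position halfway through it. Their proof assumes smooth coefficients and reduces the problem to a Gaussian channel with a weak signal [3]. The resulting identity, however, contains no derivative of the force, so one may hope that it survives in the rugged landscapes used to model biomolecules and disordered media [4,5]. Diffusion in such landscapes obeys Gaussian bounds [6–8], which have been extended to distributional drifts [9,10]. Bounds up to constant factors cannot settle the question, because the MI measures a vanishingly small departure from a Gaussian law.

Here we compute that departure and obtain a necessary and sufficient condition for the identity, for periodic steady states with constant diffusion and Hölder continuous log-density and current velocity. The midpoint carries two signals. The current shifts the displacement, which is the effect found in Ref. [2]. The landscape changes the shape of the displacement distribution, even in equilibrium. The second signal is negligible exactly when the landscape is smoother than a $1/f$ force spectrum.

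This criterion extends the identity to some landscapes with infinite mean-square force, and it yields equilibrium counterexamples immediately beyond them. We are not aware of an earlier necessary condition for the identity.

*Setting.*—We set the diffusion matrix to the identity and consider

$$\dot x_t=-\nabla U(x_t)+v(x_t)+\sqrt2\,\xi_t,\qquad \nabla\cdot(e^{-U}v)=0, \tag{1}$$

on $\mathbb R^d$, with $U$ and $v$ of period $2\pi$ in each coordinate. Integrals $dx$ and norms $\|\cdot\|_2$ use the normalized measure on the torus. The stationary density is $p=e^{-U}$, and $v$ is the current velocity. Every smooth periodic steady state with this noise has the form (1), and equilibrium means $v=0$. The EP rate and its mean-flow part are $\sigma=\langle|v|^2\rangle$ and $\sigma^{\rm mf}=|\langle v\rangle|^2$.

Let $\Delta x=x_\tau-x_0$, let $x_m$ be $x_{\tau/2}$ modulo $2\pi$, and write $I_\tau=I(\Delta x;x_m)$ in the steady state. The identity of Ref. [2] is

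$$\sigma=4\lim_{\tau\to0}\frac{I_\tau}{\tau}+\sigma^{\rm mf}. \tag{2}$$

We replace smoothness by the following assumptions.

**(A1)** For some $\alpha\in(0,1]$, $\|U\|_{C^\alpha}+\|v\|_{C^\alpha}\le B$.

**(A2)** For some $\beta\in[\alpha,1]$, $\|U(\cdot+y)-U\|_2\le B|y|^\beta$ for all $y$.

We call such a $\beta$ *admissible*. The choice $\beta=\alpha$ is always admissible, so (A2) only records extra regularity. For nondifferentiable $U$, Eq. (1) has its usual weak meaning: $f=\rho/p$ solves $p\,\partial_tf=\nabla\cdot(p\nabla f)-pv\cdot\nabla f$, where $\rho$ is the evolving density.

*Finite-lag identity.*—Let $\hat U_k$ be the Fourier coefficients of $U$, and put $\zeta=\tau|k|^2$. Define

$$M_k(\delta)=-\int_0^{1/2}e^{-\lambda\zeta}\,\partial_\lambda\!\left[e^{\lambda^2\zeta}\cos(\lambda k\cdot\delta)\right]d\lambda,\qquad \Gamma(x,\delta)=\sum_k\hat U_kM_k(\delta)e^{ik\cdot x}. \tag{3}$$

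The *roughness term* is

$$R_\tau=\tfrac12\,\mathbb E_\delta\operatorname{Var}_x\Gamma(x,\delta),\qquad \delta\sim\mathcal N(0,2\tau\mathbf I),\quad x\sim p .$$

**Theorem 1.** *Under (A1) and (A2), for $0<\tau\le1$,*

$$\Big|I_\tau-\frac\tau4(\sigma-\sigma^{\rm mf})-R_\tau\Big|\le C\tau^{\beta+\alpha/2}, \tag{4}$$

*where $C$ depends only on $d,\alpha,\beta,B$.*

The proof is in End Matter A and B. It shows that, given $x_m=x$, the log-likelihood ratio of the displacement against free diffusion is $v(x)\cdot\delta/2+\Gamma(x,\delta)$ to the required accuracy. The first term is odd in $\delta$ and the second is even, so their contributions to the MI add.

The size of $R_\tau$ is set by one universal function. Since $\mathbb E_\delta\cos(\lambda k\cdot\delta)=e^{-\lambda^2\zeta}$,

$$W(\zeta):=\mathbb E_\delta M_k^2=\int_0^{1/2}\!\!\int_0^{1/2}e^{-(\lambda+\mu)\zeta}\,\partial_\lambda\partial_\mu\cosh(2\lambda\mu\zeta)\,d\lambda\,d\mu . \tag{5}$$

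The mixed derivative lies between $8\lambda\mu\zeta^2$ and $8\lambda\mu\zeta^2e^{(\lambda+\mu)\zeta/2}$. Hence $W(\zeta)\asymp\min(\zeta^2,\zeta^{-2})$, where $\asymp$ means equality up to positive constant factors. A variance is the least mean-square distance from a constant, and $M_0=0$, so Parseval's identity gives

$$p_{\min}\sum_k|\hat U_k|^2W(\tau|k|^2)\le2R_\tau\le p_{\max}\sum_k|\hat U_k|^2W(\tau|k|^2). \tag{6}$$

Thus the midpoint detects the landscape at the diffusion length $\sqrt\tau$. For smooth $U$ we have $R_\tau=O(\tau^2)$, and Eq. (2) follows.

*Sharp threshold.*—The power of $\nabla U$ in one octave is

$$\Pi(K)=\sum_{K\le|k|<2K}|k|^2|\hat U_k|^2 .$$

**Theorem 2.** *Assume (A1) for some $\alpha>0$.*

*(a) The identity (2) holds if and only if $\Pi(K)\to0$ as $K\to\infty$.*

*(b) $I_\tau/\tau$ stays bounded as $\tau\to0$ if and only if $\Pi$ is bounded. In that case*

$$4I_\tau/\tau+\sigma^{\rm mf}=\sigma+4R_\tau/\tau+o(1). \tag{7}$$

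*(c) If $\Pi(K)\asymp K^{2-2\beta}$ for large $K$, with $0<\beta<1$, then $I_\tau\asymp\tau^\beta$ for small $\tau$.*

*Proof.* Grouping Eq. (6) into octaves gives

$$c\,\Pi(\tau^{-1/2})\le R_\tau/\tau\le C\sum_{j\ge0}\Pi(2^j)\min\{4^j\tau,(4^j\tau)^{-3}\}. \tag{8}$$

Therefore $R_\tau=O(\tau)$ exactly when $\Pi$ is bounded, and $R_\tau=o(\tau)$ exactly when $\Pi\to0$.

We also have $\|U(\cdot+y)-U\|_2^2\le\sum_k|\hat U_k|^2\min(4,|k|^2|y|^2)$. So an exponent $\beta\in[\alpha,1)$ is admissible whenever $\Pi(K)=O(K^{2-2\beta})$.

If $\Pi$ is bounded, there is consequently an admissible $\beta>1-\alpha/2$. The error in Eq. (4) is then $o(\tau)$, which proves Eq. (7) and $I_\tau=O(\tau)$.

Conversely, suppose $I_\tau=O(\tau)$, and let $\beta\le1-\alpha/2$ be admissible. Equation (4) gives $R_\tau=O(\tau^{\beta+\alpha/2})$, and Eq. (8) gives $\Pi(K)=O(K^{2-2\beta-\alpha})$. Hence $\beta+\alpha/4$ is admissible too. Starting from $\beta=\alpha$, finitely many steps produce an admissible $\beta>1-\alpha/2$. Equation (4) now gives $R_\tau=O(\tau)$, so $\Pi$ is bounded.

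This proves (b), and (a) follows from Eqs. (7) and (8). In (c), (A1) forces $\beta\ge\alpha$, so $\beta$ is admissible. Equation (8) gives $R_\tau\asymp\tau^\beta$, which dominates the other terms in Eq. (4). $\square$

The condition in (a) is the $L^2$ form of Zygmund's smoothness condition [11]. It is weaker than finite mean-square force, which requires $\sum_j\Pi(2^j)<\infty$. For example, $U=\sum_{j\ge1}2^{-j}j^{-1/2}\cos(2^jx)$ has infinite mean-square force and still satisfies Eq. (2). Here and below we omit the constant that normalizes $p$.

A single singular point can cross the threshold. The cusp $U=|\sin(x/2)|^\eta$, with $0<\eta\le1$, has $|\hat U_k|\asymp|k|^{-1-\eta}$ and hence $\Pi(K)\asymp K^{1-2\eta}$. The identity holds for $\eta>1/2$ and fails by a finite amount at $\eta=1/2$. For $\eta<1/2$, $I_\tau/\tau$ diverges as $\tau^{\eta-1/2}$. If $U$ is a Brownian bridge, the periodic version of the landscape in Ref. [5], then almost surely $\Pi(K)\asymp K$ and $I_\tau/\tau\asymp\tau^{-1/2}$.

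*Equilibrium that appears dissipative.*—At the threshold the false rate can be computed exactly. Let

$$\kappa=\int_0^\infty W(\zeta)\,\zeta^{-2}\,d\zeta\approx0.218 .$$

**Theorem 3.** *Let $d=1$, $v=0$ and*

$$U(x)=A\sum_{j\ge1}j^{-5/2}\cos(j^2x). \tag{9}$$

*Then $\sigma=\sigma^{\rm mf}=0$, but $4I_\tau/\tau\to\kappa A^2/4$. Moreover, for every $\epsilon>0$ there is a $\tau_0>0$ with the following property. For every $\tau_1\in(0,\tau_0)$, all sufficiently long partial sums of Eq. (9) give equilibrium systems with*

$$|4I_\tau/\tau-\kappa A^2/4|<\epsilon\qquad\text{for all }\tau\in[\tau_1,\tau_0].$$

The proof is in End Matter C. The mean-square force per unit of $\ln k$ is asymptotically $A^2/4$, so the apparent EP is $\kappa$ times the strength of the $1/f$ spectrum. It takes any positive value as $A$ varies.

The partial sums are analytic, and they obey Eq. (2) with limit zero. Nevertheless, their information rate stays on a positive plateau for as many decades as we wish. Such a plateau therefore cannot certify dissipation unless the landscape below the resolved length is controlled.

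Two further facts are proved in End Matter D. First, a free particle between reflecting walls has $I_\tau\ge c\sqrt\tau$ for small $\tau$. The extension to reflecting boundaries mentioned as a possibility in Ref. [2] thus fails in this simplest case. Second, in equilibrium in a periodic $C^2$ landscape, $I_\tau>0$ at every lag unless the landscape is flat.

*Channels and the sign of the displacement.*—The proof of Theorem 1 also applies to functions of $\Delta x$ and $x_m$; see Eq. (B4). This has two consequences.

The false signal can enter the interaction channel of Ref. [2]. Take two particles in equilibrium with pair potential $U(x^1-x^2)$, where $U$ is given by Eq. (9) and $A\ne0$. Translation invariance gives $I(\Delta x^1;x_m^1)=0$. Averaging $M_k$ over the second component of $\delta$ replaces $\zeta$ by $\zeta/2$ inside the hyperbolic cosine of Eq. (5). The lower bound on $W$ persists up to a constant. Since $\alpha=\beta=3/4$ here (End Matter C), we obtain

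$$\liminf_{\tau\to0}I(\Delta x^1;x_m^2\,|\,x_m^1)/\tau>0,$$

although all currents and learning rates vanish.

The false signal can also be separated from the true one. Write $\pm\Delta x$ for the displacement with its overall sign forgotten. Equation (B4) gives $I(\pm\Delta x;x_m)=R_\tau+O(\tau^{\beta+\alpha/2})$. By the chain rule,

$$\sigma=4\lim_{\tau\to0}\frac{I(\Delta x;x_m\,|\pm\Delta x)}{\tau}+\sigma^{\rm mf} \tag{10}$$

whenever (A1) holds and $\Pi$ is bounded. This includes the landscape (9). The conditional MI in Eq. (10) is a relative of the time asymmetry of Feng and Crooks [12].

*Discussion.*—Within the class (A1), the range of the midpoint identity is now known exactly. The identity requires only that the force power per octave vanish at small scales. Whenever the information rate stays finite, it can overestimate EP but cannot underestimate it, and conditioning on the unsigned displacement removes the excess.

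Our criterion is restricted to periodic steady states with constant diffusion. We have not determined the threshold for state-dependent noise, time-dependent driving, or general discontinuous landscapes.

## End Matter

### A. The half-step law in relative entropy

Constants $C$ depend only on $d,\alpha,\beta,B$. Let $0<t\le1$ and $\gamma=(\alpha+\beta)/2$. In this section $U$ and $v$ are smooth. For positive densities, not necessarily normalized, write

$$\mathcal D(\rho\|\tilde\rho)=\int[\rho\ln(\rho/\tilde\rho)-\rho+\tilde\rho].$$

This is the Kullback–Leibler (KL) divergence when both are normalized, and its integrand is at least $(\sqrt\rho-\sqrt{\tilde\rho})^2$.

Let $\rho_t(x,z)$ be the density of $z=x_t-x_0$ given $x_0=x$. Put

$$G=(4\pi t)^{-d/2}e^{-|z|^2/4t},\quad Z=|z|/\sqrt t,\quad w=U(x+z)-U(x),\quad v_0=v(x).$$

With $U_\theta=e^{\theta\nabla^2}U$ and $\theta=t\lambda(1-\lambda)$, define

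$$\chi=\int_0^1\Big[\tfrac12z\cdot\nabla U_\theta+t(1-\lambda)\nabla^2U_\theta\Big](x+\lambda z)\,d\lambda, \tag{A1}$$

$$n=\chi+\tfrac12v_0\cdot z,\qquad \tilde\rho=Ge^{n-w}.$$

The function $\chi-w$ is the usual first-order Brownian-bridge correction to $\ln G$. Below, gradients act on $z$, and $v$ stands for $v(x+z)$.

**Lemma 1.** *$H(t):=\int p(x)\,\mathcal D\big(\rho_t(x,\cdot)\|\tilde\rho_t(x,\cdot)\big)\,dx\le Ct^{2\gamma}$.*

The proof uses the relative entropy method [13].

**• Step 1. The equation for $n$.** Let $\mathcal L=\partial_t-\nabla^2+(z/t)\cdot\nabla$ and $\phi=\exp[i\lambda k\cdot z-\theta|k|^2]$. For $U=e^{ik\cdot x}$, Eq. (A1) gives

$$\chi=\tfrac12e^{ik\cdot x}\Big[e^{ik\cdot z}-1-t|k|^2\int_0^1\phi\,d\lambda\Big]. \tag{A2}$$

Direct differentiation gives $\mathcal L\phi=(\lambda/t)\partial_\lambda\phi$, so $\mathcal L(t\int_0^1\phi\,d\lambda)=e^{ik\cdot z}$. Hence $\mathcal L\chi=z\cdot\nabla w/2t$. By linearity, for every $U$,

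$$\mathcal Ln=-\nabla\ln G\cdot(\nabla w+v_0). \tag{A3}$$

**• Step 2. Sizes.** Call $g(t,x,z)$ *small* if

$$\sup_x|g|\le Ct^{\alpha/2}(1+Z),\qquad \|g(t,\cdot,z)\|_2\le Ct^{\beta/2}(1+Z). \tag{A4}$$

Derivatives of the heat kernel integrate to zero. The assumptions therefore give, for $j\ge1$,

$$\|\partial^jU_\theta\|_\infty\le C\theta^{(\alpha-j)/2},\qquad\|\partial^jU_\theta\|_2\le C\theta^{(\beta-j)/2}.$$

Differentiating Eq. (A1) shows that each of $\chi$, $\sqrt t\,\nabla\chi$ and $t\,\partial_t\chi$ is bounded by

$$C(1+Z)\sum_{j=1}^4\int_0^1t\,\theta^{j/2-1}|\partial^jU_\theta|(x+\lambda z)\,d\lambda .$$

Since $\int_0^1t\theta^{s/2-1}d\lambda=C_st^{s/2}$ for $s>0$, these three functions are small. So are $w$, $\sqrt t\,v$, $\sqrt t\,v_0$, and hence $n$, $\sqrt t\,\nabla n$ and $t\,\partial_tn$. A product of two small functions has $L^2(dx)$ norm at most $Ct^\gamma(1+Z)^2$.

**• Step 3. Gaussian bounds.** We have

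$$\rho+\tilde\rho\le Ct^{-d/2}e^{-Z^2/C}. \tag{A5}$$

For $\tilde\rho$ this follows from Eq. (A4). For $\rho$ with $v=0$, it is the Nash–Aronson bound, whose constants depend only on $d$ and $\max U-\min U$ [6–8].

For general $v$, the identity $\frac{d}{dt}\int pf^2=-2\int p|\nabla f|^2$ on $\mathbb R^d$ is unchanged, since $\nabla\cdot(pv)=0$. Nash's argument thus gives $\rho\le Ct^{-d/2}$. Girsanov's theorem and the Cauchy–Schwarz inequality bound $\Pr(|z|>r)$ by $C$ times the square root of its value at $v=0$, hence by $Ce^{-r^2/Ct}$. The same holds for the reversed process, which has velocity $-v$ [14]. In the Chapman–Kolmogorov integral at time $t/2$, one of the two steps has length at least $|z|/2$. Use the tail bound for that step and the uniform bound for the other. This gives Eq. (A5).

**• Step 4. The residual.** Put $a=e^{-w}$, which is bounded above and below, and let $\tilde f=Ge^n=\tilde\rho/a$. The function $f=\rho/a$ solves

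$$a\,\partial_tf=\nabla\cdot(a\nabla f)-av\cdot\nabla f .$$

By Eq. (A3), $\tilde f$ solves the same equation with the additional source $a\tilde fQ$, where

$$Q=\nabla w\cdot\nabla n-|\nabla n|^2+v\cdot\nabla n+(v-v_0)\cdot\nabla\ln G .$$

The factor $\nabla w$ is not controlled by our assumptions, so we remove it. Let $b=a-1$ and $\Theta=1-w-e^{-w}$. Then $|b|\le C|w|$, $|\Theta|\le Cw^2$ and $b\nabla w=\nabla\Theta$. Write

$$a\nabla w\cdot\nabla n=-\nabla\cdot(b\nabla n)+b\nabla^2n,$$

and eliminate $\nabla^2n$ with Eq. (A3). The result is $aQ=-\nabla\cdot\Xi+Q_1$, with

$$\Xi=b\nabla n-\Theta\nabla\ln G,$$

$$Q_1=b\big[\partial_tn+(v_0-2\nabla n)\cdot\nabla\ln G\big]-\Theta\nabla^2\ln G+a\big[v\cdot\nabla n-|\nabla n|^2+(v-v_0)\cdot\nabla\ln G\big].$$

Set $Q_2=Q_1+\Xi\cdot\nabla\ln\tilde f$. Every term of $\sqrt t\,\Xi$ and $tQ_2$, except one, is bounded by a product of two small functions times a power of $1+Z$. The exception is $ta(v-v_0)\cdot\nabla\ln G$. It is at most $Ct^{(1+\alpha)/2}(1+Z)^2$, and $(1+\alpha)/2\ge\gamma$. Step 2 and Eq. (A5) now give

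$$\iint p\,(\rho+\tilde\rho)\big(t|\Xi|^2+t^2Q_2^2\big)\,dz\,dx\le Ct^{2\gamma}. \tag{A6}$$

**• Step 5. Growth of the entropy.** Let $r=\rho/\tilde\rho$. For smooth periodic coefficients, Gaussian decay justifies integration by parts in $z$, and

$$\begin{aligned}\partial_t\mathcal D(\rho\|\tilde\rho)&=-\int\rho|\nabla\ln r|^2-\int(\rho-\tilde\rho)Q\\&=-\int\rho|\nabla\ln r|^2-\int\frac\rho a\,\Xi\cdot\nabla\ln r-\int\frac{\rho-\tilde\rho}{a}\,Q_2 .\end{aligned}$$

The first two terms sum to at most $C\int\rho|\Xi|^2$. In the third, factor $\rho-\tilde\rho=(\sqrt\rho-\sqrt{\tilde\rho})(\sqrt\rho+\sqrt{\tilde\rho})$ and apply Cauchy–Schwarz. Averaging over $x$ and using Eq. (A6), we find

$$H'\le Ct^{2\gamma-1}+Ct^{\gamma-1}\sqrt H .$$

For smooth coefficients, Girsanov's theorem gives $\mathcal D(\rho\|G)=O(t)$. Together with Eqs. (A4) and (A5), this yields $H(0^+)=0$. Thus $H^*(t)=\sup_{s\le t}H(s)$ satisfies $H^*\le Ct^{2\gamma}+Ct^\gamma\sqrt{H^*}$, which proves the lemma. $\square$

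### B. Proof of Theorem 1

**• Step 1. Joining the half-steps.** We use the midpoint decomposition of Ref. [2]. Let $h=\tau/2$, $Y=x_\tau-x_h$ and $Y'=x_0-x_h$, so that $\Delta x=Y-Y'$. Given $x_m=x$, the two half-steps are independent. Their densities $\rho^\pm$ are those of Section A at time $h$, with velocities $\pm v$.

Let $P$ be the law of $(x_m,Y,Y')$. Let $P_0$ be the law under which these variables are independent, with densities $p,G,G$. Put $\tilde P=e^\Lambda P_0$, where

$$\Lambda=\tfrac12v(x)\cdot(Y-Y')+(\chi-w)(x,Y)+(\chi-w)(x,Y').$$

Write $\mathcal D^\pm=\mathcal D(\rho^\pm\|\tilde\rho^\pm)$ and $N^\pm=\int\tilde\rho^\pm dz$. Then

$$\mathcal D(P\|\tilde P)=\big\langle\mathcal D^++\mathcal D^-+(1-N^+)(1-N^-)\big\rangle,$$

and $|1-N^\pm|\le\int|\rho^\pm-\tilde\rho^\pm|\le C\sqrt{\mathcal D^\pm}$. Lemma 1 gives

$$\mathcal D(P\|\tilde P)\le C\tau^{\alpha+\beta}. \tag{B1}$$

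For rough coefficients, mollify $p$ and $pv$. This preserves $\nabla\cdot(pv)=0$ and the assumptions, with a bound depending only on $B$. The coefficients converge uniformly, so the laws $P$ converge weakly, by the standard stability of uniformly parabolic equations in divergence form. The measures $\tilde P$ converge by dominated convergence. Since $\mathcal D$ is weakly lower semicontinuous, Eq. (B1) holds in general.

The function $\Lambda$ satisfies Eq. (A4) with $Z=(|Y|+|Y'|)/\sqrt h$. Writing $\mathbb E_0$ for expectation under $P_0$, we therefore have

$$\mathbb E_0\big[|\Lambda|^je^{4|\Lambda|}\big]\le C\tau^{\beta+(j-2)\alpha/2},\qquad j=2,3,4. \tag{B2}$$

**• Step 2. Expansion for any observation.**

**Lemma 2.** *Let $T$ be any function of $(x_m,Y,Y')$, and let $P^T$ and $P_0^T$ be its laws. Then*

$$\mathcal D(P^T\|P_0^T)=\tfrac12\mathbb E_0\big[\mathbb E_0[\Lambda|T]^2\big]+O(\tau^{\beta+\alpha/2}). \tag{B3}$$

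*Proof.* Let $L=dP^T/dP^T_0$, $u=\mathbb E_0[e^\Lambda|T]$ and $g=\ln u$. Put $\mathcal D_T=\mathbb E_0[L\ln(L/u)-L+u]$. Data processing and Eq. (B1) give $\mathcal D_T\le C\tau^{\alpha+\beta}$. We use the exact decomposition

$$\mathcal D(P^T\|P_0^T)=\mathcal D_T+\mathbb E_0[(L-u)g]+\mathbb E_0[u\ln u-u+1].$$

For real $s$, Young's inequality gives

$$s\,\mathbb E_0[(L-u)g]\le\mathcal D_T+\mathbb E_0[u(e^{sg}-1-sg)].$$

Taking $s=\pm\tau^{\alpha/2}$, we obtain

$$|\mathbb E_0[(L-u)g]|\le\tau^{-\alpha/2}\mathcal D_T+\tau^{\alpha/2}\,\mathbb E_0[g^2e^{2|g|}].$$

The quantity $g^2e^{2|g|}$ is a convex function of $u$. By Jensen's inequality, its mean is at most $\mathbb E_0[\Lambda^2e^{2|\Lambda|}]\le C\tau^\beta$. The middle term of the decomposition is thus $O(\tau^{\beta+\alpha/2})$.

For the last term, use $|u\ln u-u+1-\frac12(u-1)^2|\le C|u-1|^3$. Jensen's inequality and Eq. (B2) give

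$$\mathbb E_0|u-1|^3\le C\tau^{\beta+\alpha/2},\qquad \mathbb E_0\big(u-1-\mathbb E_0[\Lambda|T]\big)^2\le C\tau^{\alpha+\beta}.$$

Since also $\mathbb E_0\Lambda^2\le C\tau^\beta$, Eq. (B3) follows. $\square$

Now let $T_1$ be a function of $\Delta x$ and $T_2$ a function of $x_m$. They are independent under $P_0$, and $T_2$ has the same law under $P$ and $P_0$. Their MI under $P$ is therefore the divergence for $(T_1,T_2)$ minus the divergence for $T_1$. Lemma 2 yields

$$I(T_1;T_2)=\tfrac12\mathbb E_0\big(\mathbb E_0[\Lambda|T_1,T_2]-\mathbb E_0[\Lambda|T_1]\big)^2+O(\tau^{\beta+\alpha/2}). \tag{B4}$$

**• Step 3. The conditional mean.** Under $P_0$, given $\Delta x=\delta$, we have $Y=\delta/2+\eta$ and $Y'=-\delta/2+\eta$, with $\eta\sim\mathcal N(0,h\mathbf I)$. Average Eq. (A2) over $\eta$, and replace $\lambda$ by $2\lambda$. The two terms $\chi-w$ then multiply $\hat U_ke^{ik\cdot x}$ by

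$$1-e^{-\zeta/4}\cos(k\cdot\delta/2)-\zeta\int_0^{1/2}e^{-\lambda(1-\lambda)\zeta}\cos(\lambda k\cdot\delta)\,d\lambda .$$

An integration by parts identifies this with $M_k(\delta)$. Hence

$$\mathbb E_0[\Lambda\,|\,x_m=x,\Delta x=\delta]=\tfrac12v(x)\cdot\delta+\Gamma(x,\delta).$$

Insert this into Eq. (B4) with $T_1=\Delta x$ and $T_2=x_m$. The cross term is odd in $\delta$ and vanishes. The current term is

$$\tfrac18\,\mathbb E_\delta\big\langle[(v-\langle v\rangle)\cdot\delta]^2\big\rangle=\frac\tau4(\sigma-\sigma^{\rm mf}),$$

and the remaining term is $R_\tau$. $\square$

### C. Proof of Theorem 3

We have $\sum_jj^{-5/2}\min(2,j^2|y|)\le C|y|^{3/4}$. Thus the series (9) and all its partial sums satisfy our assumptions with $\alpha=\beta=3/4$ and a common $B$. The error in Eq. (4) is $O(\tau^{9/8})$, uniformly over these systems.

For the full series, consider the positive measures $\nu_\tau=\tau^{-1}\mathbb E_\delta[\Gamma^2]\,dx$. Their total mass is a Riemann sum with spacing $\tau^{1/4}$:

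$$\frac{A^2}{2\tau}\sum_jj^{-5}W(\tau j^4)\longrightarrow\frac{A^2}2\int_0^\infty y^{-5}W(y^4)\,dy=\frac{\kappa A^2}8 .$$

A fixed nonzero integer is a difference of two frequencies $\pm j^2$ in only finitely many ways. Each such pair contributes $O(\tau)$ to the corresponding Fourier coefficient of $\nu_\tau$, since $W(\zeta)=O(\zeta^2)$. Hence $\nu_\tau\to(\kappa A^2/8)\,dx$ weakly. As $p$ is continuous and normalized, $\int p\,d\nu_\tau\to\kappa A^2/8$.

For any trigonometric polynomial $q$,

$$\mathbb E_\delta\Big(\int p\,\Gamma\,dx\Big)^2\le C\tau\|p-q\|_\infty^2+O_q(\tau^2).$$

The left side is therefore $o(\tau)$. It follows that $2R_\tau/\tau\to\kappa A^2/8$, which proves the first claim.

Choose $\tau_0$ so that, for $\tau\le\tau_0$, both $|4R_\tau/\tau-\kappa A^2/4|$ and $4/\tau$ times the uniform error in Eq. (4) are below $\epsilon/3$. The partial sums converge uniformly and $W$ is bounded, so their roughness terms converge to $R_\tau$ uniformly in $\tau$. On $[\tau_1,\tau_0]$, long partial sums thus change $4R_\tau/\tau$ by less than $\epsilon/3$. $\square$

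### D. Reflecting walls and flat landscapes

In both cases the system is in equilibrium, so $Y$ and $Y'$ are independent and identically distributed given $x_m$.

**• Walls.** For reflected Brownian motion on $[0,1]$, let

$$c_h(x)=\mathbb E[\cos(\Delta x/\sqrt h)\,|\,x_m=x]=\big|\mathbb E_xe^{iY/\sqrt h}\big|^2 .$$

Pinsker's inequality gives $I_\tau\ge\frac12\operatorname{Var}c_h(x_m)$. At interior points $c_h\to e^{-2}$, so the mean of $c_h$ has the same limit. Near the wall,

$$c_h(s\sqrt h)\to c(s)=\big|\mathbb Ee^{i|s+\sqrt2N|}\big|^2,\qquad N\sim\mathcal N(0,1).$$

The function $c$ is continuous, and $c(0)-e^{-2}=(\mathbb E\sin|\sqrt2N|)^2$. This is positive, because $\mathbb E\sin|\sqrt2N|=\frac{2}{e\sqrt\pi}\int_0^1e^{y^2}dy$. Fatou's lemma gives

$$\liminf_{\tau\to0}\frac{I_\tau}{\sqrt h}\ge\frac12\int_0^\infty[c(s)-e^{-2}]^2\,ds>0 .$$

**• Flat landscapes.** Let $U$ be periodic and $C^2$, and suppose $I_\tau=0$ at one lag. Fix a unit vector $e$ and put $\psi_x(q)=\mathbb E_xe^{q\,e\cdot Y}$. The Feynman–Kac formula, with the bounded potential $\nabla^2U/2-|\nabla U|^2/4$, shows that $\rho_h/G$ is bounded above and below. So $\psi_x$ is entire of order at most two, and $\psi_x/\psi_0$ is bounded above and below on the real axis.

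Vanishing MI makes $\psi_x(q)\psi_x(-q)$ independent of $x$. The zeros of $\psi_x$ therefore lie in a fixed discrete set. By continuity in $x$ and the argument principle, their multiplicities are constant. Hadamard's theorem then gives $\psi_x/\psi_0=e^S$ for a real polynomial $S$ with $S(0)=0$. Boundedness on the real axis forces $S=0$.

Since $e$ was arbitrary, the law of $Y$ does not depend on $x$. The transition operator is then a convolution with a positive kernel, whose only stationary density is uniform. Hence $U$ is constant. $\square$
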